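# Formalism-Independent Limits of Distributional Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whether a language has a distributional property depends on the grammar formalism in which it is described. We study what distributional learning can achieve when the formalism may be chosen freely. If grammar size is ignored, one tractable formalism makes every context-free language both congruential and context-deterministic. If size counts, no formalism is universal. For every formalism of bounded rank whose kernels, contexts and operations can be extracted from examples in polynomial time, and for every fixed $k$, some finite languages with unambiguous finite automata and deterministic pushdown automata of size $n$ need size $2^{n^{\Omega(1)}}$ in any grammar with $k$-kernels or $k$-contexts. The proof rests on a characterization by Horn clauses, which is exact for languages of strings of one length when tractability is not required. Two further lower bounds concern grammars with no distributional property and nonterminals defined by arbitrary tests with few queries. No complexity-theoretic assumption is used.

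## 1 Introduction

A distributional learner names a nonterminal by a few substructures or contexts taken from its examples, and tests a rule by recombining them. For context-free grammars (CFGs) this idea has led to algorithms for substitutable languages (Clark and Eyraud, 2007), congruential grammars (Clark, 2010a), context-deterministic grammars (Shirakawa and Yokomori, 1993) and grammars with the finite context property (Clark, 2010b). Yoshinaka (2015) showed that these algorithms work for any *signature*, that is, any system of sorts and operations, as long as objects can be composed and decomposed efficiently. He also showed that combining or refining signatures enlarges the learnable classes.

It is natural to ask how far this can go. The operations of a signature need not resemble concatenation, so a class that lacks distributional properties in every familiar formalism might have them in a new one. Could a suitable signature capture the deterministic context-free languages with small grammars? Is every class that can be learned efficiently from queries distributionally learnable in some signature? This paper answers both questions negatively.

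Section 3 shows that the questions must be posed quantitatively, since one tractable signature captures all context-free languages at an enormous cost in size. Section 4 gives an invariant that survives a change of signature. A small grammar with a distributional property yields a small set of Horn schemata that generate its language. For languages of strings of one length the converse holds too, if the signature is allowed to be intractable.

Sections 5 and 6 prove three exponential lower bounds.

- Some languages with small unambiguous finite automata and small one-turn deterministic pushdown automata have no small grammar with kernels or contexts. This covers the primal, dual and combined approaches, the restricted forms of enumerability, and partial operations (Theorem 3).
- Under a tractable total signature, some linear codes have no small grammar at all (Theorem 4).
- Some languages with small mod-2 automata have no small grammar even if nonterminals are defined by arbitrary adaptive tests. Here the names of the tests, their numbers of queries and the number of decompositions of a string are bounded by a fixed polynomial in the string length (Theorem 5).

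Mod-2 automata, which include unambiguous automata, are learnable in polynomial time from membership and equivalence queries (Bergadano and Varricchio, 1996; Beimel et al., 2000). Linear codes are learned by taking the span of the positive examples. Each bound therefore separates distributional learning from efficient learning.

The closest earlier work concerns one fixed formalism. Kanazawa and Yoshinaka (2017, 2021, 2023) compare and extend distributional properties of CFGs. Kanazawa and Kappé (2018) show that a congruential context-free language is a finite union of classes of a finitely generated congruence, and our Lemma 2 is a relative of that observation. Angluin and Kharitonov (1995) give limits that apply to all learners of nondeterministic automata and CFGs, but they rely on cryptographic assumptions and cannot apply to a learnable class.

## 2 Σ-grammars

We follow Yoshinaka (2015), and all languages are over $\Delta=\{0,1\}$. A *signature* $\Sigma$ consists of pairwise disjoint sorts of objects, one of which is $\Delta^*$, and named functions between them. The functions are total unless $\Sigma$ is called *partial*. A *$\Sigma$-grammar* $G$ has finitely many sorted nonterminals, initial symbols of sort $\Delta^*$, and well-sorted rules
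$$X_0\leftarrow f\langle X_1,\dots,X_n\rangle .$$
Its *size* is the number of rules plus the number of initial symbols. The *rank* of a grammar or signature is the largest arity of its functions.

The *yield* of a derivation tree is obtained by evaluating its functions. By $\mathcal S(G,X)$ we denote the set of yields of $X$-derivation trees. The language $\mathcal L(G)$ is the union of these sets over the initial symbols. Removing an $X$-subtree from a complete derivation tree gives a *context*, which represents a function into $\Delta^*$. The set of these contexts is $\mathcal C(G,X)$, and $c\odot s$ is the result of applying $c$ to $s$. We assume that every nonterminal and rule is used in deriving some string. For a total signature,
$$\mathcal C(G,X)\odot\mathcal S(G,X)\subseteq\mathcal L(G).$$

Let $\mathbb S$ and $\mathbb C$ be the sets of yields (*substructures*) and contexts that arise in some $\Sigma$-grammar. The identity $\Box$ is in $\mathbb C$, and so is $c\odot f(s_1,\dots,\Box,\dots,s_n)$ whenever $c\in\mathbb C$ and $s_i\in\mathbb S$. All expressions are understood to be well sorted. For a string $d$, the sets $\mathbb S_{|d}$, $\mathbb C_{|d}$ and $\mathbb F_{|d}$ consist of the $s$, $c$ and $f$ that occur in a decomposition $d=c\odot s$ or $d=c\odot f(s_1,\dots,s_n)$.

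We call a total signature *tractable* if it satisfies Assumptions 1–3 of Yoshinaka (2015):

- sort checking, applying a function or context, and uniform membership take polynomial time;
- the rank is bounded;
- sets $\mathrm{Sub}(d)\supseteq\mathbb S_{|d}$, $\mathrm{Con}(d)\supseteq\mathbb C_{|d}$ and $\mathrm{Fun}(d)\supseteq\mathbb F_{|d}$ of substructures, contexts and functions are computable in polynomial time.

A signature is *weakly enumerable* with respect to $\mathbf S\subseteq\mathbb S$ and $\mathbf C\subseteq\mathbb C$ if the last condition holds with $\mathbf S\cap\mathbb S_{|d}$ and $\mathbf C\cap\mathbb C_{|d}$ in place of $\mathbb S_{|d}$ and $\mathbb C_{|d}$. Each of Yoshinaka's Assumptions 3, 5, 6 and 7 implies this.

Let $L=\mathcal L(G)$. For $S\subseteq\mathbb S$ and $C\subseteq\mathbb C$, put
$$S^\dagger=\{\,s\mid c\odot S\subseteq L\text{ implies }c\odot s\in L\text{ for all }c\in\mathbb C\,\},\qquad C^\dagger=\{\,s\mid C\odot s\subseteq L\,\}.$$
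A *$k$-kernel* of $X$ is a set $S$ with $1\le|S|\le k$ and $S^\dagger=\mathcal S(G,X)^\dagger$. A *$k$-context* of $X$ is a set $C$ with $1\le |C|\le k$ and $C^\dagger=\mathcal S(G,X)^\dagger$.

A grammar has the *$k$-finite kernel property* or the *$k$-finite context property* ($k$-FCP) if every nonterminal has a $k$-kernel or a $k$-context, respectively. It is *congruential* if every yield of every $X$ forms a 1-kernel of $X$. It is *context-deterministic* if every member of every $\mathcal C(G,X)$ forms a 1-context of $X$. Every grammar for a substitutable language is congruential.

For partial signatures, $C\odot s\subseteq L$ includes the requirement that all the values be defined. The *strong $k$-FCP* asks that each $\mathcal S(G,X)$ equal $C^\dagger$ for some $C$ with $1\le |C|\le k$.

## 3 Learnable classes when size is ignored

**Theorem 1.** *There is a tractable signature under which every context-free language has a grammar that is both congruential and context-deterministic.*

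*Proof.* We use an infinite version of Yoshinaka's direct union of signatures. Let $g_1,g_2,\dots$ list the CFGs in Chomsky normal form, with $g_i$ computable in time polynomial in $i$. The product construction gives, in time polynomial in $i$, a reduced grammar $h_i$ in the same form for the strings of $\mathcal L(g_i)$ of length at least $i$.

For each nonterminal $A$ of $h_i$, introduce a sort $(i,A)$, with $i$ written in unary. Its objects are tagged copies of the strings that $A$ derives. The functions are:

- the rules of the grammars $h_i$;
- for each $h_i$ with a nonempty language, a function that removes the tag from the sort of its start symbol;
- a constant of sort $\Delta^*$ for every string.

The contexts of sort $(i,A)$ are the tagged pairs $\langle l,r\rangle$ such that $lAr$ is a sentential form of $h_i$. The only context of sort $\Delta^*$ is $\Box$. A string $d$ has no decomposition in a sort $(i,A)$ with $i>|d|$, so context-free parsing finds all its decompositions in polynomial time. The other conditions of tractability are immediate.

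Let $L-\{\varepsilon\}=\mathcal L(g_i)$. Take the rules of $h_i$ and add an initial symbol $Z$, which rewrites to the untagged start symbol and to each string of $L$ shorter than $i$. In a sort $(i,A)$, every context sends every substructure into $L$. Hence any one substructure is a 1-kernel of $A$, and any one context is a 1-context. The same holds for the yields and the context of $Z$, since $\Box$ is the only context of its sort. □

The rules for short strings can make this grammar doubly exponential in the length of the description of $g_i$. The rest of the paper shows that no choice of signature makes the overhead polynomial.

## 4 Distributional properties and Horn clauses

We first isolate what the various properties have in common. The definition adapts the very weak properties of Kanazawa and Yoshinaka (2017). A *pool* is a finite nonempty set $\mathcal P$ of substructures, contexts and function names.

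**Definition 1.** A grammar $G$ with language $L$ is *$(k,\mathcal P)$-labeled* if its functions belong to $\mathcal P$ and each nonterminal $X$ can be given a label as follows. The label is a set $S_X\subseteq\mathcal P$ of substructures or a set $C_X\subseteq\mathcal P$ of contexts, with between 1 and $k$ elements. Writing $[\![X]\!]$ for $S_X^\dagger$ or $C_X^\dagger$, we require
$$f([\![X_1]\!],\dots,[\![X_n]\!])\subseteq[\![X_0]\!]\ \text{ for every rule},\qquad [\![X]\!]\subseteq L\ \text{ for every initial }X.\tag{1}$$
For a partial signature, only context labels are allowed, and undefined values of $f$ are ignored.

For a weakly enumerable signature, let $\mathcal P_m$ be the union of $\mathrm{Sub}(d)$, $\mathrm{Con}(d)$ and $\mathrm{Fun}(d)$ over $d\in\Delta^m$, together with $\Box$. Then $|\mathcal P_m|\le 2^m m^{O(1)}$.

**Lemma 1.** *Let $\Sigma$ be weakly enumerable and $\mathcal L(G)\subseteq\Delta^m$. Suppose that $\Sigma$ is total and each nonterminal has a $k$-kernel in $\mathbf S$ or a $k$-context in $\mathbf C$, or that $\Sigma$ is partial and $G$ has the strong $k$-FCP with contexts in $\mathbf C$. Then $G$ is $(k,\mathcal P_m)$-labeled.*

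*Proof.* Use the given kernels and contexts as labels. In the partial case $[\![X]\!]=\mathcal S(G,X)$, so (1) holds.

In the total case $[\![X]\!]=\mathcal S(G,X)^\dagger$. Suppose that $c$ sends $\mathcal S(G,X_0)$ into $L$. Then it sends $f(\mathcal S(G,X_1),\dots,\mathcal S(G,X_n))$ into $L$, and this remains true as the arguments are enlarged to $[\![X_i]\!]$ one at a time. This gives the first half of (1). The context $\Box$ gives the second.

A member of a kernel of $X$ is sent into $L$ by any context in $\mathcal C(G,X)$. A member of a context label of $X$ sends any yield of $X$ into $L$. Thus all members of labels, and all functions of $G$, occur in decompositions of strings of length $m$. □

Lemma 1 covers every class shown to be learnable by Yoshinaka (2015). For substitutable languages under his Assumption 7, take as a kernel any yield that lies in $\mathbf S$.

**Definition 2.** A *clause* is an expression $D\Rightarrow e$, where $D\subseteq\Delta^*$ is a finite set of *premises* and $e\in\Delta^*$. A language $K$ *satisfies* it if $D\subseteq K$ implies $e\in K$. A *schema of width $t$* is any set of clauses that have at most $t$ premises each. A set of schemata *generates* the least language that satisfies all their clauses.

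**Lemma 2.** *Fix a total or partial signature, a pool $\mathcal P$, and numbers $k$ and $p$. Let $t=k(p+1)$. There is a family $\mathcal H$ of at most $(2|\mathcal P|)^{t+1}$ schemata of width $t$ with the following property. The language of any $(k,\mathcal P)$-labeled grammar of rank at most $p$ and size $M$ is generated by at most $M$ members of $\mathcal H$.*

*Proof.* The schema of a labeled rule $X_0\leftarrow f\langle X_1,\dots,X_n\rangle$ has one clause, with conclusion $c\odot f(s_1,\dots,s_n)$, for each way of making the following choices.

- If $X_i$ with $i\ge1$ has a context label, choose any $s_i\in\mathbb S$ and include $C_{X_i}\odot s_i$ among the premises. Otherwise choose $s_i\in S_{X_i}$.
- If $X_0$ has a context label, choose $c\in C_{X_0}$. Otherwise choose any $c\in\mathbb C$ and include $c\odot S_{X_0}$ among the premises.

The schema of an initial symbol $X$ is $\{\,C_X\odot s\Rightarrow s\mid s\in\mathbb S\,\}$ or $\{\,\varnothing\Rightarrow s\mid s\in S_X\,\}$, according to its label. Clauses with undefined terms are omitted.

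These schemata depend on the functions and labels, but not on the language. There are at most $2|\mathcal P|^k$ labels, and hence at most $2|\mathcal P|(2|\mathcal P|^k)^{p+1}\le(2|\mathcal P|)^{t+1}$ schemata. They form $\mathcal H$.

Let $K$ be generated by the schemata of $G$, and let $L=\mathcal L(G)$. If the premises of a rule clause lie in $L$, then $s_i\in[\![X_i]\!]$ for all $i$, and $c$ sends $[\![X_0]\!]$ into $L$. By (1), the conclusion lies in $L$. The clauses of the initial symbols hold in $L$ by (1) as well. Hence $K\subseteq L$.

For the converse, call $y$ *good for $X$* in the following cases:

- $X$ has a context label and $C_X\odot y\subseteq K$;
- $X$ has a substructure label, and $c\odot S_X\subseteq K$ implies $c\odot y\in K$ for every $c\in\mathbb C$.

We show by induction that every yield of $X$ is good for $X$. Let $y=f(y_1,\dots,y_n)$ arise from the rule above, with each $y_i$ good for $X_i$. Take $c\in C_{X_0}$, or any $c$ with $c\odot S_{X_0}\subseteq K$, according to the label of $X_0$. Put $s_i=y_i$ at the positions with context labels. The schema gives $c\odot f(s_1,\dots,s_n)\in K$ for all choices of $s_i\in S_{X_i}$ at the other positions. (In the partial case this term is defined, by (1) and $K\subseteq L$.)

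Goodness now allows us to replace $S_{X_i}$ by $y_i$ at those positions, one at a time, using the contexts $c\odot f(\dots,\Box,\dots)$. Thus $c\odot y\in K$.

Finally, a string that is good for an initial symbol belongs to $K$, by the schema of that symbol and, for a substructure label, the context $\Box$. Hence $L\subseteq K$. □

Apart from tractability, nothing is lost in passing to schemata.

**Theorem 2.** *For each $m$, let $\mathcal L_m$ be a set of nonempty subsets of $\Delta^m$, and let $M(L)\ge1$ be any size measure. The following are equivalent.*

1. *There are a signature, total or partial, and pools $\mathcal Q_m$ of size $2^{m^{O(1)}}$ such that every $L\in\mathcal L_m$ has a $(k,\mathcal Q_m)$-labeled grammar of size $O(M(L))$, with $k$ and the rank polynomial in $m$.*
2. *There are families $\mathcal H_m$ of $2^{m^{O(1)}}$ schemata, of width polynomial in $m$, such that every $L\in\mathcal L_m$ is generated by $O(M(L))$ members of $\mathcal H_m$.*
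3. *Statement 1 holds with a total signature and with two-nonterminal grammars whose labels witness the 1-FCP.*

*The equivalence also holds when $k$, the rank and the width are all required to be bounded by constants.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Lemma 2.

Assume 2, with width $t\ge1$. Deleting the clauses that mention a string outside $\Delta^m$ does not affect the generation of any $L\subseteq\Delta^m$. So each schema $\Phi$ is a finite list, which can serve as a function name. Take the sorts $\Delta^*$ and $\mathbb N$, with a constant for each string, zero, successor, and the functions
$$f_\Phi(i,x_1,\dots,x_t)=\begin{cases}e&\text{if the $i$-th clause of $\Phi$ is }D\Rightarrow e\text{ and }D\subseteq\{x_1,\dots,x_t\},\\ x_1&\text{otherwise.}\end{cases}$$

Given $L\in\mathcal L_m$, choose $d\in L$. Let $J$ generate $\mathbb N$. Give the initial symbol $Z$ the rule $Z\leftarrow d$ and a rule $Z\leftarrow f_\Phi\langle J,Z,\dots,Z\rangle$ for each of the schemata generating $L$. These functions preserve $L$ and simulate every clause, so the grammar generates $L$.

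The context $\Box$ forms a 1-context of $Z$. For any one of these schemata, $f_\Phi(\Box,d,\dots,d)$ forms a 1-context of $J$. All the functions and labels needed for $\mathcal L_m$ form a pool of size $O(2^m|\mathcal H_m|)$. □

Thus, if tractability is set aside, the primal, dual and combined approaches have the same power over all signatures.

## 5 Classes that no signature captures

### 5.1 Unambiguous automata and deterministic pushdown automata

**Theorem 3.** *For every integer $a\ge1$ and every $0<\epsilon<1$ there is $b$ such that the following holds for infinitely many $m$. For every total or partial signature and every pool $\mathcal P$ with $|\mathcal P|\le2^{m^a}$, there is a language $L\subseteq\Delta^m$ such that*

- *$L$ has an unambiguous finite automaton and a one-turn deterministic pushdown automaton, both of size at most $m^b$;*
- *every $(k,\mathcal P)$-labeled grammar for $L$, with $k$ and the rank at most $m^a$, has size at least $2^{(1-\epsilon)m}$.*

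In other words, such a grammar is hardly smaller than a list of all strings of length $m$. The proof uses Lemma 2 and the next two lemmas.

Let $m=r\ell$ and $n=2^\ell$, and write $x\in\Delta^m$ as $x_1\cdots x_r$ with blocks $x_j\in\Delta^\ell$. Given tables
$$\alpha_j:\Delta^\ell\to\mathbb Z_n,\qquad\beta_j:\mathbb Z_n\times\Delta^\ell\to\mathbb Z_q\qquad(1\le j\le r),$$
define
$$\mathrm{row}(x)=\sum_j\alpha_j(x_j),\qquad \mathrm{val}(x)=\sum_j\beta_j(\mathrm{row}(x),x_j),\qquad L_{\alpha,\beta}=\{\,x\mid \mathrm{val}(x)\neq0\,\}.$$
This is a two-stage form of tabulation hashing (cf. Thorup, 2013).

**Lemma 3.** *$L_{\alpha,\beta}$ has an unambiguous finite automaton and a one-turn deterministic pushdown automaton of size $O(mqn^3)$.*

*Proof.* For each $z\in\mathbb Z_n$, a deterministic automaton stores the position, the unfinished block, and the partial sums of $\alpha_j(x_j)$ and of $\beta_j(z,x_j)$. It accepts if the first sum is $z$ and the second is nonzero. These $n$ automata have disjoint languages, so their union is unambiguous.

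The pushdown automaton pushes the blocks while computing $\mathrm{row}(x)$. It then pops them by $\varepsilon$-moves while computing $\mathrm{val}(x)$. □

Say that a schema *forces* $d$ in $L$ if it contains a clause $D\Rightarrow d$ with $D\subseteq L-\{d\}$. The next lemma is an exposure argument, similar in spirit to the presampling technique of Unruh (2007).

**Lemma 4.** *Let $t,R\ge1$, $q=4t$ and $u=R(t+1)$, and assume $n\ge3(t+1)u$. Fix a schema $\Phi$ of width $t$, and choose all table entries independently and uniformly. The probability that $L_{\alpha,\beta}$ satisfies $\Phi$ and $\Phi$ forces more than $u^r$ strings in it is at most $e^{-R/(8t)}$.*

*Proof.* Write $L=L_{\alpha,\beta}$. If $L$ satisfies $\Phi$, every clause that forces a string lies within $\Delta^m$. We may therefore discard all other clauses.

We reveal the tables gradually. By *row $z$* we mean all the entries $\beta_j(z,\cdot)$. A string $x$ is *old* if all the entries $\alpha_j(x_j)$ have been revealed. It is *rejected* if it is old, its row has been revealed, and its value is 0. A clause $D\Rightarrow d$ is *open* if $d$ is not old, $d\notin D$, and no premise is rejected.

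In one round, pick an open clause. Reveal the $\alpha$-entries of its at most $t+1$ strings, and then reveal their rows. Stop if that clause is violated, if no open clause remains, or after $R$ rounds. At most $u$ rows, and at most $u$ entries of each $\alpha_j$, are ever revealed.

We claim that, whatever the history, the chosen clause $D\Rightarrow d$ is violated with probability at least $1/(8t)$. If $x$ is not old, then $\mathrm{row}(x)$ is uniform. So with probability at least $1-(t+1)u/n\ge2/3$, no string of the clause that is not old falls in a previously revealed row. Condition on any complete tables $\alpha$ for which this happens.

The row of $d$ is then unrevealed, so $\mathrm{val}(d)=0$ with probability $1/q$. Consider a premise $x$.

- If its row has been revealed, then $x$ is old and not rejected. Hence $x\in L$.
- Otherwise $\mathrm{val}(x)$ is uniform. Since $x\ne d$, the sum defining $\mathrm{val}(d)$ contains an unrevealed entry that does not occur in $\mathrm{val}(x)$. Hence both values are zero with probability $1/q^2$.

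Thus $d\notin L$ and $D\subseteq L$ with probability at least $1/q-t/q^2=3/(4q)$. Multiplying by $2/3$ proves the claim.

The probability of completing $R$ rounds without a violation is therefore at most $e^{-R/(8t)}$. In every other case, either $L$ violates $\Phi$ or no open clause remains. If none remains, every forced string is old, and there are at most $u^r$ old strings. □

*Proof of Theorem 3.* For large $\ell$, put $n=2^\ell$, $r=\lfloor n^{\epsilon/(10a)}/\ell\rfloor$ and $m=r\ell$. Then $m\le n^{\epsilon/(10a)}\le2m$. Put
$$t=m^a(m^a+1),\qquad B=(t+1)(m^a+1),\qquad R=8t(B+2),\qquad q=4t.$$
Then $u=R(t+1)=O(m^{7a})$. For large $\ell$ we have $u\le n^{4\epsilon/5}$ and $3(t+1)u\le n$. Since $n$ and $q$ are polynomial in $m$, Lemma 3 gives the required automata.

Lemma 2, with $k=p=m^a$, gives a family $\mathcal H$ of at most $2^B$ schemata of width $t$. By Lemma 4, with probability at least $3/4$, every member of $\mathcal H$ that $L=L_{\alpha,\beta}$ satisfies forces at most $u^r$ strings. Each string lies outside $L$ with probability $1/q\le1/4$, so $|L|\ge2^{m-1}$ with probability at least $1/2$. Fix tables with both properties.

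Suppose that $L$ has a labeled grammar of size $M$. Then at most $M$ members of $\mathcal H$ generate $L$. Every $d\in L$ is forced by one of them, for otherwise $L-\{d\}$ would satisfy them all. Hence
$$M\ \ge\ \frac{2^{m-1}}{u^r}\ \ge\ 2^{(1-4\epsilon/5)m-1}\ \ge\ 2^{(1-\epsilon)m}$$
for large $m$. □

**Corollary 1.** *There is an absolute constant $\delta>0$ with the following property. Fix $k$ and a weakly enumerable signature of bounded rank. For infinitely many $n$, some finite language has an unambiguous finite automaton and a one-turn deterministic pushdown automaton of size at most $n$, while every grammar for it that satisfies the hypothesis of Lemma 1 has size at least $2^{n^\delta}$.*

*Proof.* Apply Theorem 3 to $\mathcal P_m$ with $a=2$ and $\epsilon=1/2$, and use Lemma 1. □

The bound carries over to every representation into which these automata translate with polynomial overhead, such as right-linear grammars and unambiguous CFGs.

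### 5.2 Linear codes

A subspace of $\Delta^m=\mathrm{GF}(2)^m$ is generated by the schema of all clauses $\{x,y\}\Rightarrow x+y$ and at most $m+1$ schemata of the form $\{\varnothing\Rightarrow d\}$. So subspaces satisfy the conditions of Theorem 2 with $M(L)=m$ and constant width. The next theorem shows that the signature in Theorem 2 cannot in general be made tractable. It assumes no distributional property.

**Theorem 4.** *Let $\Sigma$ be a total signature of rank $p$. Suppose that $|\mathbb S_{|d}|,|\mathbb C_{|d}|\le u$ for all $d\in\Delta^m$, where $u\ge1$ and $9u^2<2^{m/4}$. Then there is a subspace $V\subseteq\Delta^m$ of dimension $h=\lfloor m/4\rfloor$ such that every $\Sigma$-grammar for $V$ has size at least $2^h/(4u)^{p+1}$.*

*Proof.* For $d,d'\in\Delta^m$, let $\mathrm{Mix}(d,d')$ be the set of strings $c\odot s$ with $c\in\mathbb C_{|d}$ and $s\in\mathbb S_{|d'}$. It has at most $u^2$ elements. We first find $V$ such that
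$$\mathrm{Mix}(d,d')\cap V\subseteq\mathrm{span}(d,d')\quad\text{for all }d,d'\in V.\tag{2}$$

Choose $V$ uniformly among the subspaces of dimension $h$. For $j\in\{0,1,2\}$, at most $3\cdot2^{jm}$ pairs $(d,d')$ span a space of dimension $j$. Any $j+1$ independent vectors lie in $V$ with probability at most $2^{(h-m)(j+1)}$. The expected number of triples violating (2) is thus at most
$$\sum_{j=0}^2 3u^2\,2^{jm}\,2^{(h-m)(j+1)}\le9u^2\,2^{3h-m}<1,$$
so a suitable $V$ exists.

Let $G$ generate $V$. We claim that every nonterminal $X$ satisfies
$$|\mathcal C(G,X)|\le2u\quad\text{or}\quad|\mathcal S(G,X)|\le4u.$$
Suppose that the first inequality fails. Fix $c'\in\mathcal C(G,X)$ and $s'\in\mathcal S(G,X)$, and put $d'=c'\odot s'$. At most $u$ contexts send $s'$ to any one string. So there is $c\in\mathcal C(G,X)$ with $e=c\odot s'\notin\{0,d'\}$.

For any $s\in\mathcal S(G,X)$, (2) gives $e\in\mathrm{span}(c\odot s,d')$. Since $e\notin\mathrm{span}(d')$, it follows that $c\odot s\in\mathrm{span}(e,d')$. This span has at most four elements, each with at most $u$ substructures. The claim follows.

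Call $X$ *small* if $|\mathcal S(G,X)|\le4u$. A small initial symbol derives at most $4u$ strings. In any other complete derivation tree, take a lowest node whose nonterminal $X_0$ is not small, and let $X_0\leftarrow f\langle X_1,\dots,X_n\rangle$ be its rule. The derived string belongs to
$$\mathcal C(G,X_0)\odot f(\mathcal S(G,X_1),\dots,\mathcal S(G,X_n)),$$
which has at most $2u(4u)^p$ elements. Hence each rule or initial symbol accounts for at most $(4u)^{p+1}$ of the $2^h$ strings of $V$. □

## 6 Nonterminals defined by arbitrary tests

Kanazawa and Yoshinaka (2021, 2023) extend the dual approach by using contexts negatively and by combining them in extended regular expressions. The rules of such grammars need not give Horn clauses, so Theorem 3 does not apply. This section gives a bound that does not depend on how the answers to queries are combined.

A *test* $T$ is a deterministic procedure that receives a substructure, asks membership queries adaptively, and then accepts or rejects. Its running time is not restricted. By $[\![T]\!]_K$ we denote the set that it accepts when the queries are answered according to $K$. For a set $\mathcal T$ of tests, a grammar for $L$ is *$\mathcal T$-labeled* if each nonterminal $X$ can be given a test $T_X\in\mathcal T$ so that (1) holds with $[\![X]\!]=[\![T_X]\!]_L$.

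For instance, an extended regular expression over $k$ contexts is a test that asks $O(km^2)$ queries on a string of length at most $m$.

A *mod-2 automaton* is a nondeterministic finite automaton that accepts a string if the number of accepting paths is odd.

**Theorem 5.** *For every integer $a\ge1$ there is $b$ such that the following holds for all large $m$. Let $\Sigma$ be a total or partial signature with $|\mathbb S_{|d}|,|\mathbb F_{|d}|\le m^a$ for all $d\in\Delta^m$. Let $\mathcal T$ be a set of at most $2^{m^a}$ tests, each of which asks at most $m^a$ queries on any member of these sets $\mathbb S_{|d}$, whatever the answers are. Then some $L\subseteq\Delta^m$ has a mod-2 automaton with at most $m^b$ states, while every $\mathcal T$-labeled grammar for $L$ of rank at most $m^a$ has size at least $2^{m/2}/m^b$.*

The idea is that a labeled grammar lets us infer the membership of a string from the membership of other strings. This resembles the notion of coherence of Yao (1990).

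Identify $L\subseteq\Delta^m$ with the vector $x$ in which $x_d=1$ for $d\in L$ and $x_d=-1$ otherwise. A *predictor of depth $h$* is a family $g=(g_d)_{d\in\Delta^m}$ of $\{0,1\}$-valued decision trees on $x$, of depth at most $h$, such that $g_d$ never reads $x_d$. Its *score* is
$$Z_g(x)=\sum_d x_d\,g_d(x).$$

**Lemma 5.** *Under the hypotheses of Theorem 5, there is a set of at most $2^B$ predictors of depth $h$, where $B$ and $h$ are bounded by polynomials in $m$ depending only on $a$, with the following property. If a nonempty $L\subseteq\Delta^m$ has a $\mathcal T$-labeled grammar of size $M$ and rank at most $m^a$, then one of these predictors has score at least $|L|/M$ on $L$.*

*Proof.* A *check* is either a single test $T$, or a tuple $(f,T_0,\dots,T_n)$ in which $f\in\bigcup_{d\in\Delta^m}\mathbb F_{|d}$ has arity $n\le m^a$. There are $2^{m^{O(1)}}$ checks. For a language $K$, define failure as follows.

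- $T$ *fails at $d$ under $K$* if $d\in\mathbb S_{|d}\cap[\![T]\!]_K$ and $d\notin K$.
- $(f,T_0,\dots,T_n)$ *fails at $d$ under $K$* if there are $s_i\in\mathbb S_{|d}\cap[\![T_i]\!]_K$ for $1\le i\le n$ such that $f(s_1,\dots,s_n)$ is defined and belongs to $\mathbb S_{|d}-[\![T_0]\!]_K$.

The predictor of a check has $g_d(x)=1$ exactly when the check fails at $d$ under $L-\{d\}$. To evaluate it, run each of its tests on each member of $\mathbb S_{|d}$. Queries about $d$ and about strings outside $\Delta^m$ are answered negatively without reading $x$. The depth is at most $h=(m^a+1)m^{2a}$.

Each rule and initial symbol of a labeled grammar for $L$ gives a check. By (1), none of these fails anywhere under $L$. If $d\notin L$, then $L-\{d\}=L$, so all their predictors have $g_d(x)=0$.

If $d\in L$, take a derivation tree of $d$ and run the test of each node on its yield, under $L-\{d\}$. If all the tests accept, the check of the initial symbol fails at $d$. Otherwise the check of the rule at a lowest rejecting node fails at $d$. The scores of these $M$ predictors therefore sum to at least $|L|$. □

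**Lemma 6.** *If $g$ is a predictor of depth $h$, $w$ is even and $x$ is uniform, then $\mathrm E[Z_g^w]\le\theta^w$, where $\theta=w(h+1)2^{m/2}$.*

*Proof.* Expand $Z_g^w$ as the sum of $\prod_i x_{d_i}g_{d_i}(x)$ over all tuples $(d_1,\dots,d_w)$. Given a tuple and $x$, call $i$ *isolated* if $d_i$ occurs only once in the tuple and none of $g_{d_1},\dots,g_{d_w}$ reads $x_{d_i}$ on input $x$.

Flipping $x_{d_i}$ for the least isolated $i$ changes no computation and negates the product. So the terms with an isolated index cancel in expectation. It suffices to count, for fixed $x$, the tuples with no isolated index.

In such a tuple, each $i$ has an index $\pi(i)\ne i$ such that $d_i=d_{\pi(i)}$ or $g_{d_{\pi(i)}}$ reads $x_{d_i}$. There are at most $w^w$ maps $\pi$, and each has at most $w/2$ cycles. Once a string has been chosen for one index on each cycle, every other $d_i$ has at most $h+1$ possibilities given $d_{\pi(i)}$. The count is at most $w^w2^{mw/2}(h+1)^w$. □

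*Proof of Theorem 5.* Take $B$ and $h$ from Lemma 5. Let $w$ be the least even number with $w\ge B+3$, and put $n=m+(m+h)w$. We use the powering construction of Alon et al. (1992). Choose $\xi\in\mathrm{GF}(2^n)$ and a linear map $\lambda:\mathrm{GF}(2^n)\to\mathrm{GF}(2)$ independently and uniformly. Reading strings as binary numbers, with $\xi^0=1$, put
$$L=\{\,d\in\Delta^m\mid\lambda(\xi^d)=1\,\}.$$
The power $\xi^d$ is computed from 1 by applying, at each position of $d$, either the identity or multiplication by a fixed element $\xi^{2^j}$. These maps are linear over $\mathrm{GF}(2)$. Hence $L$ has a mod-2 automaton with $(m+1)n$ states.

For nonempty $D\subseteq\Delta^m$, averaging over $\lambda$ gives
$$\Bigl|\mathrm E\prod_{d\in D}x_d\Bigr|=\Pr\Bigl[\sum_{d\in D}\xi^d=0\Bigr]\le2^{m-n},$$
since the sum is a nonzero polynomial in $\xi$ of degree less than $2^m$.

Define the *norm* of a function of $x$ as the sum of the absolute values of the coefficients of its multilinear expansion. The norm is subadditive and submultiplicative. A decision tree of depth $h$ has norm at most $2^h$, because the indicator of each leaf has norm 1 (cf. Kushilevitz and Mansour, 1993). So $Z_g^w$ has norm at most $2^{(m+h)w}=2^{n-m}$, and its expectation under our distribution differs from the uniform one by at most 1. By Lemma 6 and Markov's inequality,
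$$\Pr\bigl[\,|Z_g|\ge2\theta\,\bigr]\le2^{1-w}.$$

Apply this to the predictors of Lemma 5 and to the predictor that is constantly 1. By the choice of $w$, there is an $L$ on which all their scores are below $2\theta$ in absolute value. The constant predictor shows that $|L|\ge2^{m-1}-\theta$. Lemma 5 then gives $M\ge(2^{m-1}-\theta)/(2\theta)$. Since $w$, $h$ and $n$ are polynomial in $m$, the theorem follows. □

## 7 Remaining cases

Theorem 2 does not characterize the classes captured by *tractable* signatures. Generation by few Horn schemata is necessary for them, and Theorem 4 shows that it is not sufficient when the operations are total.

All the hard languages above are finite, and in Theorems 3 and 5 the exponent $b$ depends on $a$. Some such dependence is unavoidable, since a pool or a set of tests large enough to name every automaton of the given size can simply name the target. Finiteness is what bounds the pool in Corollary 1.

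Finally, our bound for deterministic pushdown automata concerns kernels and contexts only. We have not extended it to the general tests of Section 6, and it does not settle whether these automata can be learned in polynomial time by other methods.
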